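# A Hidden Covariate Shift of Size $p/n$ Fixes the Bias-Variance Frontier of Gaussian Multi-Task Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Hard parameter sharing lowers the variance of a target task by some amount $v$ and adds a bias of at most $b$, so it guarantees a gain of $v-b$ over single-task learning. We determine how far any estimator can improve this guarantee. We consider Gaussian linear regression with a fixed number of tasks, fixed output layers, and $n_k/p\to\rho_k>1$. The covariances are well conditioned and known, except that each may lose a fraction $\eta$ of its variance in a few unknown directions. For $\eta\ge1/\min_k\rho_k$, we prove that the best worst-case gain is $v^2/(v+b)+o(1)$. Moreover, averages of the multi-task and single-task estimators trace the entire worst-case bias-variance frontier. When the target has the fewest samples, the threshold on $\eta$ is sharp: below it, an explicit estimator does strictly better. For tasks with the same features, we find the optimal gain for every $\eta\in(0,1)$.

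## 1 Introduction

Training several tasks through a shared layer can help or hurt a target task. The paper [1] explains both outcomes in high-dimensional linear regression. Sharing reduces the variance by $\Delta_{\rm var}$ and introduces a bias $\Delta_{\rm bias}$, and the sign of the difference decides the effect of transfer.

That analysis concerns one estimator, so it leaves open how much of the tradeoff is unavoidable. The minimax results of [2, 4] hold up to constant factors, which is too coarse to compare estimators whose losses have the same order. An exact Bayesian result [3] favors soft parameter sharing, under a prior in which the task differences are unrelated to the covariances.

In this work, we ask what the best estimator can guarantee from three quantities.

- **Variance reduction:** the value $v$ of $\Delta_{\rm var}$, which is set by the sample sizes and the known covariate shift.
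- **Task similarity:** an upper bound $b$ on $\Delta_{\rm bias}$.
- **Hidden covariate shift:** the fraction $\eta$ of variance that each task may lose in a bounded number of unknown directions.

A hidden shift does not change the limiting variance formula of [1]. Nevertheless, it decides which estimator is optimal.

**Main results.** All results assume Gaussian features and noise, well-conditioned covariances, fixed output layers, and a fixed number of tasks with $n_k/p\to\rho_k>1$.

First, we prove an asymptotically exact lower bound for all estimators (Theorem 3.2). If $\eta\ge1/\min_k\rho_k$, an estimator whose worst-case bias is at most $\theta^2b$ cannot guarantee a variance reduction above $(2\theta-\theta^2)v$. Averaging the multi-task and single-task estimators attains this curve, so the best guaranteed gain is
$$\frac{v^2}{v+b}.$$
This holds for any number of tasks, any width below the number of tasks, and covariances that need not commute. One hidden direction per task suffices.

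Second, we show that averaging is strictly suboptimal when $\eta$ is below the target's ratio $p/n$ (Theorem 3.3). If the target has the fewest samples, the two results meet at a sharp threshold.

Third, for tasks with the same features, we compute the optimal gain on both sides of the threshold (Theorem 3.4). Here the hidden shift may have any rank.

## 2 Problem Formulation

**Problem setup.** There are $t\ge2$ tasks, and task $t$ is the target. Task $k$ has a feature matrix $X_k$ with $n_k=\lceil\rho_kp\rceil$ independent $N(0,\Sigma_k)$ rows, where $\rho_k>1$. Its labels are $Y_k=X_k\beta_k+\varepsilon_k$ with $\varepsilon_k\sim N(0,\sigma^2I)$. All feature matrices and noise vectors are independent, except in Section 3.3. An *instance* is a choice of $(\beta_k,\Sigma_k)_{k\le t}$. We write $S_k=X_k^\top X_k$ and $\|x\|_\Sigma^2=x^\top\Sigma x$.

Fix a width $r<t$ and output layers $W_1,\dots,W_t\in\mathbb R^r$ such that $W_1,\dots,W_{t-1}$ span $\mathbb R^r$. The multi-task and single-task estimators are
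$$\hat\beta^{\rm MTL}=\hat BW_t,\quad \hat B=\arg\min_{B\in\mathbb R^{p\times r}}\sum_k\|X_kBW_k-Y_k\|^2,\qquad \hat\beta^{\rm STL}=S_t^{-1}X_t^\top Y_t.$$

As in [1], bias and variance are defined conditionally on the features. We then average over the features. For any estimator $\hat\beta$ of $\beta_t$, let
$$\mathrm{Bias}(\hat\beta)=\mathbb E\|\mathbb E_\varepsilon\hat\beta-\beta_t\|_{\Sigma_t}^2,\qquad \mathrm{Var}(\hat\beta)=\mathbb E\|\hat\beta-\mathbb E_\varepsilon\hat\beta\|_{\Sigma_t}^2.$$
For $\omega>0$, put $L_\omega=\omega\,\mathrm{Bias}+\mathrm{Var}$, so that $L_1$ is the prediction loss. On every instance,
$$L_\omega(\hat\beta^{\rm STL})=\sigma^2\tau,\qquad \tau=\frac{p}{n_t-p-1}.$$

Define $\Delta_{\rm bias}=\mathrm{Bias}(\hat\beta^{\rm MTL})$ and $\Delta_{\rm var}=\sigma^2\tau-\mathrm{Var}(\hat\beta^{\rm MTL})$. For two tasks, these are the expectations of the terms (2.3) and (2.4) of [1], the latter with its sign reversed.

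The averaged estimator $\hat\beta^\theta=\theta\hat\beta^{\rm MTL}+(1-\theta)\hat\beta^{\rm STL}$ satisfies, on every instance,
$$\mathrm{Bias}(\hat\beta^\theta)=\theta^2\Delta_{\rm bias},\qquad \mathrm{Var}(\hat\beta^\theta)=\sigma^2\tau-(2\theta-\theta^2)\Delta_{\rm var}.\tag{2.1}$$
This identity is derived in Appendix A.

**Problem statement.** Let $\Gamma_1,\dots,\Gamma_t$ be reference covariances with eigenvalues in $[1/K,K]$. Fix $b>0$, $\eta\in(0,1)$ and an integer $\ell\ge1$. The class $\mathcal P(b,\eta)$ consists of the instances with
$$\Delta_{\rm bias}\le b,\qquad(1-\eta)\Gamma_k\preceq\Sigma_k\preceq\Gamma_k,\qquad\operatorname{rank}(\Gamma_k-\Sigma_k)\le\ell\quad\text{for all }k.$$
We do not bound the norms of the $\beta_k$, so shrinking the shared component toward zero gives no guaranteed gain.

Let $v$ be the value of $\Delta_{\rm var}$ when every $\Sigma_k=\Gamma_k$. By Lemma A.1, $v$ has constant order, and $\Delta_{\rm var}=v+O(1/p)$ throughout the class. Our goal is to compute
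$$\mathrm{Gain}_\omega(b,\eta)=\sigma^2\tau-\inf_{\hat\beta}\ \sup_{\mathcal P(b,\eta)}L_\omega(\hat\beta).$$
The infimum is over all measurable functions of the data, which may use every parameter of the class. It includes procedures that retune the output layers, reweight or discard samples, or add penalties. All limits are as $p\to\infty$, with the output layers and the scalar parameters fixed.

## 3 Comparing Hard Parameter Sharing to Every Estimator

### 3.1 Bounding the Tradeoff using a Hidden Shift

Averaging would be natural if task $k$ deviated from the shared model by a Gaussian vector with covariance proportional to $S_k^{-1}$. This is Zellner's $g$-prior [5]. It cannot be used directly in a lower bound, because the instance must be chosen before the features are drawn. The next lemma obtains it as a conditional law.

**Lemma 3.1 (Hidden shift).** *Let $n=\lceil\rho p\rceil\ge p+2$ with $\rho>1$, and let $c>0$ and $z\ge0$. Draw $u\in\mathbb R^p$ with density proportional to*
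$$(1+\|u\|^2/c)^{-n/2}\exp\big(-nz\|u\|^2/(2c)\big).$$
*Then draw $n$ independent rows of $X$ from $N(0,\Sigma)$, where*
$$\Sigma=I-a\,\frac{uu^\top}{\|u\|^2},\qquad a=\frac{\|u\|^2}{c+\|u\|^2}.$$
*With $S=X^\top X$, the following hold.*

1. *Given $X$, the vector $u$ has law $N(0,c(S+nzI)^{-1})$.*
2. *If $z=0$, then $a\sim\mathrm{Beta}(\frac p2,\frac{n-p}2)$ and $S\sim\mathrm{Wishart}(n-1,I)$. The likelihood ratio of $X$ against a standard Gaussian matrix has a bounded second moment.*
3. *If $z=(1-a_0)(1-\rho a_0)/(\rho a_0)$ for a fixed $a_0\in(0,1/\rho)$, then $a\to a_0$ in probability.*

Thus the $g$-prior arises from a rank-one shift whose size concentrates at $p/n$. By part 2, a test of this shift that uses only the features and has vanishing false-alarm probability also has vanishing power.

**Theorem 3.2 (Exact frontier).** *In the setting of Section 2, suppose that $\eta\ge1/\min_k\rho_k$. For every $\omega>0$,*
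$$\mathrm{Gain}_\omega(b,\eta)=\frac{v^2}{v+\omega b}+o(1),$$
*and $\hat\beta^\theta$ with $\theta=v/(v+\omega b)$ attains this value. Moreover, for each fixed $\theta\in(0,1)$ and every sequence of estimators,*
$$\sup_{\mathcal P(b,\eta)}\mathrm{Bias}(\hat\beta)\le\theta^2b\quad\Longrightarrow\quad\sup_{\mathcal P(b,\eta)}\mathrm{Var}(\hat\beta)\ge\sigma^2\tau-(2\theta-\theta^2)v-o(1).$$

The proofs of Lemma 3.1 and Theorem 3.2 are in Appendix B. One difficulty is that the loss depends on the hidden direction, so the posterior mean is not the optimal estimator.

**Example.** For two tasks with $\Gamma_1=\Gamma_2=I$ and $W_1=W_2=1$, equation (D.10) of [1] gives
$$v\to\frac{\sigma^2\rho_1}{(\rho_2-1)(\rho_1+\rho_2-1)}.$$
Choosing the better of multi-task and single-task learning guarantees $\max(v-b,0)$. Under the hypothesis of Theorem 3.2, the remaining room for improvement is asymptotically $\min(v,b)^2/(v+b)$. It is largest at the transition $b=v$, where it equals $v/2$.

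**Algorithmic consequence.** The optimal prediction loss can be approached without knowing $b$, $v$ or the covariances. Choose $\theta\in[0,1]$ to minimize the squared error on $N$ additional target samples. On every instance, the resulting gain is at least
$$\frac{\Delta_{\rm var}^2}{\Delta_{\rm var}+\Delta_{\rm bias}}-O\Big(\frac{\sigma^2+\Delta_{\rm bias}}{\sqrt N}\Big).\tag{3.1}$$
The short proof is in Appendix A.

### 3.2 Size of the Covariate Shift

The size $p/n$ in Lemma 3.1 is necessary for the target task.

**Theorem 3.3 (Below the threshold).** *In the setting of Section 2, suppose that $\eta<1/\rho_t$. For every $\omega>0$, there is a constant $\epsilon_0>0$ such that, for all large $p$,*
$$\mathrm{Gain}_\omega(b,\eta)\ge\frac{v^2}{v+\omega b}+\epsilon_0.$$
*An estimator that is linear in the labels achieves this bound.*

Suppose that the target has the fewest samples. Together, the two theorems show that **averaging is asymptotically minimax if and only if $\eta\ge1/\rho_t$**. The threshold does not depend on the task similarity, the noise level, the width or the reference covariances.

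The improved estimator adds to $\hat\beta^\theta$ a small correction built from a degree-$k$ polynomial of $S_t$. To first order, the correction reduces the variance by an amount independent of $k$, while it changes the bias by only $O((\eta\rho_t)^k)$. Appendix C gives the construction.

### 3.3 Extensions

We now let all tasks have the same features, as in Theorem 3.6 of [1]. Thus $X_k=X$ has $n=\lceil\rho p\rceil$ Gaussian rows with covariance $\Sigma$, and the noise vectors remain independent. The class consists of all instances with $\Delta_{\rm bias}\le b$ and $(1-\eta)\Gamma\preceq\Sigma\preceq\Gamma$, with no rank restriction.

Let $\Pi$ be the orthogonal projection of $\mathbb R^t$ onto the row space of $W=[W_1,\dots,W_t]$. Put $\sigma_0^2=(1-\Pi_{tt})\sigma^2$. This is positive because $W_t$ lies in the span of the other output layers.

**Theorem 3.4 (Same features).** *For $\rho>1$, $\eta\in(0,1)$ and $\omega,b>0$,*
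$$\mathrm{Gain}_\omega(b,\eta)\to\frac{\sigma_0^2}{\rho-1}-\frac{\omega bT}{\omega b+T},\qquad T=\min_{w\ge0}\frac{\sigma_0^2(1-\eta+w)^2+\omega bw^2}{(1-\eta)^2\,[\rho(1+w)^2-1]}.$$
*We have $T=\sigma_0^2/(\rho-1)$ if $\eta\ge1/\rho$, and $T<\sigma_0^2/(\rho-1)$ otherwise. The limit is unchanged if $\Gamma-\Sigma$ is restricted to have rank at most one.*

The optimal estimator applies a rescaled ridge regression to the unshared part of the target. Its penalty is zero exactly when $\eta\ge1/\rho$.

For example, take $\rho=5/4$, $\sigma_0^2=\omega=1$ and $b=4$. Single-task learning and hard parameter sharing both have worst-case loss $4$ on the unshared part. The optimal loss is $2$ for $\eta\ge4/5$, and it tends to $\sqrt5-1$ as $\eta\to0$. The proof of Theorem 3.4 is in Appendix D.

## 4 Related Work

*Multi-task learning theory.* Our model and the quantities $\Delta_{\rm bias},\Delta_{\rm var}$ come from [1]. Yang et al. [2] derive precise asymptotics for hard parameter sharing and show that a rebalanced version attains the minimax rate. Zhang et al. [4] give fixed-design minimax bounds that match up to a constant. Kovačević et al. [3] prove Bayes optimality of a weighted ridge estimator under isotropic Gaussian priors. Our results give exact minimax constants for a class defined through $\Delta_{\rm bias}$, in which the task differences may align with errors in the covariances.

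*Shrinkage.* Averaging a restricted and an unrestricted estimator is classical, and (2.1) is the orthogonality used by Hausman [6]. Hansen [7] proves local minimax optimality of such shrinkage when the sample size tends to infinity before the dimension does. Chen, Owen and Shi [8] study related two-sample estimators.

The closest work to Theorem 3.4 is Dicker's, for a single task. Ridge regression is asymptotically minimax when the covariance is known [9]. A multiple of least squares is asymptotically optimal among linearly equivariant estimators when the covariance is arbitrary [10]. Theorem 3.4 gives the curve between these two values and locates the point where it becomes flat.

*Lower bounds and random matrices.* Derumigny and Schmidt-Hieber [11] develop lower bounds on bias-variance tradeoffs for arbitrary estimators. Priors that couple the covariance to the regression vector appear in lower bounds for estimating signal strength [12, 13], and [13] also estimates powers of an unknown covariance. The undetectability of weak spikes is studied in [14]. The polynomials in Appendix C are the classical orthogonal polynomials of the Marchenko–Pastur law; see [15].

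## 5 Conclusions and Open Problems

In Gaussian multi-task regression with fixed output layers, one hidden direction per task, of size $p/n_k$, makes averaging the multi-task and single-task estimators minimax. This size is necessary for the target task. These are worst-case statements, and individual instances may admit larger gains.

Three questions remain. For independent features, we do not know the exact gain below the threshold. When some source has fewer samples than the target, our theorems do not cover $1/\rho_t\le\eta<1/\min_k\rho_k$. Finally, Lemma 3.1 uses Gaussian features, and we do not know the threshold for other distributions.

## A Details of the Problem Formulation

After a common change of basis, we assume throughout that $\Gamma_t=I$. We use the following standard bounds [16, 17]. Let $S$ be a Wishart matrix with $n/p\to\rho>1$ whose population eigenvalues are bounded above and away from zero. Then $\|S\|/p$ and $p\|S^{-1}\|$ are bounded by a constant with probability tending to one. Each of their fixed moments is also bounded for large $p$.

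**The bias-variance decomposition.** Let $\mathbf S=\operatorname{diag}(S_1,\dots,S_t)$, $\mathbf W=W^\top\otimes I_p$, and
$$P=\mathbf W(\mathbf W^\top\mathbf S\mathbf W)^{-1}\mathbf W^\top\mathbf S.$$
Stack the $t$ least squares estimators as $\boldsymbol\beta+\boldsymbol\zeta$. Given the features, $\boldsymbol\zeta\sim N(0,\sigma^2\mathbf S^{-1})$. The normal equations give $\hat\beta^{\rm MTL}=[P(\boldsymbol\beta+\boldsymbol\zeta)]_t$, where $[\cdot]_t$ denotes the target block. Define
$$e=[P\boldsymbol\zeta]_t,\qquad f=[(I-P)\boldsymbol\zeta]_t,\qquad h=[(I-P)\boldsymbol\beta]_t.$$

Since $P\mathbf S^{-1}(I-P)^\top=0$, the vectors $P\boldsymbol\zeta$ and $(I-P)\boldsymbol\zeta$ are conditionally independent. Write the conditional covariances of $e$ and $f$ as $\sigma^2G$ and $\sigma^2J$, so that $G+J=S_t^{-1}$. Then
$$\hat\beta^\theta-\beta_t=e+(1-\theta)f-\theta h.\tag{A.1}$$
Hence $\Delta_{\rm bias}=\mathbb E\|h\|_{\Sigma_t}^2$ and $\Delta_{\rm var}=\sigma^2\mathbb E\operatorname{Tr}[\Sigma_tJ]$, and (2.1) follows.

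**The source-only estimator.** Let $\hat B^{\rm src}$ be the shared layer fitted on tasks $1,\dots,t-1$, and let $\hat\beta^{\rm src}=\hat B^{\rm src}W_t$. Put
$$U=W_t^\top\otimes I_p,\qquad M=\sum_{k<t}W_kW_k^\top\otimes S_k,\qquad H=UM^{-1}U^\top.$$
The conditional covariance of $\hat\beta^{\rm src}$ is $\sigma^2H$. By the spanning assumption, there is a constant $C_0$ such that $n_t\|H\|\le C_0$ with probability tending to one, uniformly over the class.

The normal equations give
$$M\operatorname{vec}(\hat B-\hat B^{\rm src})=U^\top S_t(\hat\beta^{\rm STL}-\hat\beta^{\rm MTL}).$$
Multiplying by $UM^{-1}$ and rearranging, we obtain
$$\hat\beta^{\rm STL}-\hat\beta^{\rm src}=(I+HS_t)(h+f).\tag{A.2}$$
The left side has conditional covariance $\sigma^2(S_t^{-1}+H)$. Therefore $J=(S_t+S_tHS_t)^{-1}$.

**Lemma A.1.** *Let $j=v/\sigma^2$.*

1. *We have $j\le\tau$, and $j$ is bounded away from zero.*
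2. *Uniformly on $\mathcal P(b,\eta)$, we have $\Delta_{\rm var}=v+O(1/p)$.*
3. *If the $S_k\sim\mathrm{Wishart}(n_k-1,\Gamma_k)$ are independent, then $\operatorname{Tr}J-j$ and $\operatorname{Tr}S_t^{-1}-\tau$ tend to zero in $L^2$.*

*Proof.* Part 1 follows from $J\preceq S_t^{-1}$ and the bound $\|S_t+S_tHS_t\|=O(p)$, which holds with probability tending to one.

Sums, products and inverses preserve differences of bounded rank. Thus a bounded-rank change from $(S_k)$ to $(S_k')$ changes $J$ by a matrix of bounded rank. It changes $\operatorname{Tr}J$ and $\operatorname{Tr}S_t^{-1}$ by $O(\|S_t^{-1}\|+\|S_t'^{-1}\|)$, which is $O(1/p)$ in $L^2$ in each application below.

A row with covariance $\Sigma_k$ is the image of a row with covariance $\Gamma_k$ under a map that differs from $I$ by rank at most $\ell$. Also $|\operatorname{Tr}[(\Sigma_t-I)J]|\le\ell\|S_t^{-1}\|$. This proves part 2.

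Deleting or resampling a row is also a bounded-rank change. So the means in part 3 are $O(1/p)$, and the Efron–Stein inequality bounds the variances by $O(1/p)$. ∎

*Proof of (3.1).* Condition on the training data. The mean squared validation error is a quadratic in $\theta$. Its coefficients are averages of $N$ independent terms with standard deviation
$$O\big(\sigma^2+\|\hat\beta^{\rm STL}-\beta_t\|_{\Sigma_t}^2+\|\hat\beta^{\rm MTL}-\beta_t\|_{\Sigma_t}^2\big).$$
Its expected maximal deviation from its conditional mean, over $\theta\in[0,1]$, is therefore $O((\sigma^2+\Delta_{\rm bias})/\sqrt N)$. Compare the selected weight with $\theta=\Delta_{\rm var}/(\Delta_{\rm var}+\Delta_{\rm bias})$ and use (2.1). ∎

## B Proof of Theorem 3.2

*Proof of Lemma 3.1.* We have $\Sigma^{-1}=I+uu^\top/c$, whose determinant is $1+\|u\|^2/c$. The determinant in the likelihood cancels the first factor of the prior. So the joint density of $(u,X)$ is proportional to
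$$\exp\Big(-\tfrac12\operatorname{Tr}S-\tfrac1{2c}u^\top(S+nzI)u\Big).$$
This proves part 1.

Let $z=0$. Integrating out $u$ tilts the standard Gaussian law of $X$ by $(\det S)^{-1/2}$. This lowers the Wishart degrees of freedom by one. Under the standard Gaussian law, $\det S$ is a product of independent $\chi_m^2$ variables with $n-p<m\le n$. Since $\mathbb E(\chi_m^2)^{-1}=1/(m-2)$ and $\mathbb E(\chi_m^2)^{-1/2}\ge m^{-1/2}$, the second moment of the likelihood ratio is at most
$$\prod_{m=n-p+1}^n\frac m{m-2}=\frac{n(n-1)}{(n-p)(n-p-1)}.$$
The variable $\|u\|^2/c$ has density proportional to $y^{p/2-1}(1+y)^{-n/2}$, which gives the Beta law of $a$.

For part 3, the variable $\log(\|u\|^2/c)$ has density proportional to
$$\exp\Big(\tfrac p2\big[y-\tfrac np\log(1+e^y)-\tfrac npze^y\big]\Big).$$
The bracket is strictly concave, as is its limit. By Laplace's method the law concentrates at the limiting maximizer. There $1=\rho a+\rho za/(1-a)$, that is, $a=a_0$. ∎

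The next lemma certifies optimality under a prior, even after conditioning on an event of constant probability. Write $\mathcal Z$ for all the data.

**Lemma B.1.** *Consider a prior on instances and an event $A$ determined by the instance. Suppose that $\liminf\mathbb P(A)>0$ and that $\Sigma_t\succeq(1-\eta)I$ on $A$. Let $\tilde\beta$ be an estimator with square-integrable error $\tilde b+\xi$, where $\tilde b=\mathbb E_\varepsilon\tilde\beta-\beta_t$. Suppose that a random vector $\psi$ satisfies*
$$\mathbb E\|\Sigma_t(\omega\tilde b+\xi)-\psi\|^2\to0,\qquad\mathbb E\|\mathbb E[\psi\mid\mathcal Z]\|^2\to0,\qquad\mathbb E\|\operatorname{Cov}(\psi\mid\mathcal Z)\|\to0,\tag{B.1}$$
*where the last norm is the spectral norm. Then, uniformly over estimators $\hat\beta$,*
$$\mathbb E[L_\omega(\hat\beta)\mid A]\ge\mathbb E[L_\omega(\tilde\beta)\mid A]-o(1).$$

*Proof.* Let $g=\hat\beta-\tilde\beta$ and $N_g^2=\mathbb E[1_A\|g\|^2]$. We may assume that $N_g<\infty$, since otherwise the left side is infinite. Expanding both squares in $L_\omega$ gives
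$$\mathbb E\big[1_A(L_\omega(\hat\beta)-L_\omega(\tilde\beta))\big]\ge(1-\eta)\min(\omega,1)N_g^2+2\,\mathbb E\big[1_A\,g^\top\Sigma_t(\omega\tilde b+\xi)\big].$$
Replacing $\Sigma_t(\omega\tilde b+\xi)$ by $\psi$ costs $o(1)N_g$.

Put $\pi=\mathbb P(A\mid\mathcal Z)$. Since $g$ is a function of $\mathcal Z$,
$$\mathbb E[1_Ag^\top\psi\mid\mathcal Z]=\pi\,g^\top\mathbb E[\psi\mid\mathcal Z]+\operatorname{Cov}(1_A,g^\top\psi\mid\mathcal Z).$$
Its absolute value is at most
$$\sqrt\pi\,\|g\|\,\big(\|\mathbb E[\psi\mid\mathcal Z]\|+\|\operatorname{Cov}(\psi\mid\mathcal Z)\|^{1/2}\big).$$
Because $\mathbb E[\pi\|g\|^2]=N_g^2$, the Cauchy–Schwarz inequality bounds the expectation of this by $o(1)N_g$. Minimizing the resulting quadratic in $N_g$ and dividing by $\mathbb P(A)$ proves the claim. ∎

*Proof of Theorem 3.2.* Identity (2.1) and Lemma A.1 show that $\hat\beta^\theta$ attains the stated gain. We prove the converse in four steps.

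**Step I: The prior.** Fix $b'\in(0,b)$ and set
$$\kappa=\frac j{1+\tau},\qquad c=\frac{b'}{(1-\kappa)j},\qquad\theta=\frac v{v+\omega b'}.$$
By Lemma A.1, $c$ is bounded above and away from zero. These choices give
$$(1-\theta)\sigma^2=\omega\theta(1-\kappa)c.\tag{B.2}$$

Apply Lemma 3.1 with $z=0$ independently to each task, and call the shift sizes $a_k$. Multiply the features of task $k$ by $\Gamma_k^{1/2}$ and its vector $u$ by $\Gamma_k^{-1/2}$. This gives covariances with $(1-a_k)\Gamma_k\preceq\Sigma_k\preceq\Gamma_k$ and a rank-one difference. It also gives vectors $u_k$ with conditional law $N(0,cS_k^{-1})$ given the features. Marginally, $S_k\sim\mathrm{Wishart}(n_k-1,\Gamma_k)$.

Set $\beta_k=BW_k+u_k$, where $B$ has independent $N(0,\Lambda^2)$ entries. We choose $\Lambda=\Lambda(p)$ in Step III.

Stack the $u_k$ as $\mathbf u$ and let $h'=[P\mathbf u]_t$. Since $(I-P)\mathbf W=0$, we have $h=[(I-P)\mathbf u]_t$ and $u_t=h+h'$. Given the features, $e,f,h',h$ are independent centered Gaussian vectors with covariances $\sigma^2G,\sigma^2J,cG,cJ$.

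**Step II: The effect of the shift on the loss.** Each of these four covariances has norm $O(\|S_t^{-1}\|)$. So the norms of the four vectors have bounded moments, and their inner products concentrate around their conditional means. By Lemma A.1(3),
$$\|h\|^2-cj\to0,\qquad h^\top h'\to0,\qquad\|u_t\|^2-c\tau\to0\quad\text{in }L^2.$$
Thus $u_t^\top h/(c+\|u_t\|^2)-\kappa\to0$ in probability. Recall that $\Sigma_t=I-u_tu_t^\top/(c+\|u_t\|^2)$. The moment bounds now give
$$\Sigma_th-\big[(1-\kappa)h-\kappa h'\big]\to0\ \text{ in }L^2,\qquad\|h\|_{\Sigma_t}^2\to b'\ \text{ in }L^1.\tag{B.3}$$

Take $\tilde\beta=\hat\beta^\theta$. By (A.1), $\tilde b=-\theta h$ and $\xi=e+(1-\theta)f$. The vector $\xi$ is conditionally independent of $u_t$, so
$$\mathbb E\|(\Sigma_t-I)\xi\|^2\le\sigma^2\mathbb E\|S_t^{-1}\|\to0.$$
Hence the first condition of (B.1) holds with $\psi=\psi_1+\psi_2$, where
$$\psi_1=e+\omega\theta\kappa h',\qquad\psi_2=(1-\theta)f-\omega\theta(1-\kappa)h.$$

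**Step III: The posterior of $\psi$.** Condition on the features. The labels are equivalent to three independent pieces: the least squares residuals and the two vectors
$$(I-P)(\mathbf u+\boldsymbol\zeta),\qquad\mathbf W\operatorname{vec}B+P(\mathbf u+\boldsymbol\zeta).$$
The residuals are independent of $(B,\mathbf u,\boldsymbol\zeta)$. By (B.2), $\psi_2$ is uncorrelated with the first displayed vector. It is also uncorrelated with the second. Joint Gaussianity therefore gives $\mathbb E[\psi_2\mid\mathcal Z]=0$.

The vector $\psi_1$ is correlated only with the second displayed vector, and the cross-covariance does not depend on $\Lambda$. The covariance of that vector tends to infinity on the range of $\mathbf W$ as $\Lambda\to\infty$. So, for fixed features, the mean square of $\mathbb E[\psi_1\mid\mathcal Z]$ tends to zero. It is bounded by the conditional mean square of $\psi_1$. By dominated convergence, we can choose $\Lambda(p)$ so that $\mathbb E\|\mathbb E[\psi_1\mid\mathcal Z]\|^2\le1/p$.

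Gaussian conditioning decreases covariance, so $\|\operatorname{Cov}(\psi\mid\mathcal Z)\|=O(\|S_t^{-1}\|)$. All of (B.1) now holds.

**Step IV: Restriction to the class.** Let $A$ be the event that $\Delta_{\rm bias}\le b$ and $a_k\le\eta$ for every $k$. On $A$, the instance lies in $\mathcal P(b,\eta)$.

The variables $a_k$ are independent and asymptotically normal around their means $p/n_k\le\eta$. By (B.3) and Jensen's inequality, $\Delta_{\rm bias}\to b'$ in $L^1$. Thus $\liminf\mathbb P(A)\ge2^{-t}$ and $\mathbb E[\Delta_{\rm bias}\mid A]\to b'$. Lemma B.1, identity (2.1) and Lemma A.1(2) give
$$\sup_{\mathcal P(b,\eta)}L_\omega(\hat\beta)\ge\sigma^2\tau-(2\theta-\theta^2)v+\omega\theta^2b'-o(1)=\sigma^2\tau-\frac{v^2}{v+\omega b'}-o(1).$$
Letting $b'\uparrow b$ proves the formula for the gain.

For the frontier statement, it suffices to work along subsequences on which $v\to v_0>0$. Apply the formula with $\omega=(1-\theta)v_0/(\theta b)$. If the bias never exceeds $\theta^2b$, then
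$$\sup\mathrm{Var}(\hat\beta)\ge\sigma^2\tau-\theta v_0-\omega\theta^2b-o(1)=\sigma^2\tau-(2\theta-\theta^2)v_0-o(1).\qquad∎$$

## C Proof of Theorem 3.3

Write $n=n_t$, $\gamma=1/\rho_t$, $\Sigma=\Sigma_t$, $\hat S=S_t/n$ and $\hat H=nH$. The matrix $E=\Sigma-I$ has rank at most $\ell$ and norm at most $\eta$. Let $\operatorname{tr}=p^{-1}\operatorname{Tr}$.

Let $\mu$ be the Marchenko–Pastur law with mean $1$ and variance $\gamma$. It satisfies $\int s^{-1}d\mu=1/(1-\gamma)$. Its monic orthogonal polynomials are
$$q_0=1,\qquad q_1=s-1,\qquad q_{k+1}=(s-1-\gamma)q_k-\gamma q_{k-1}\quad(k\ge1).$$
Dividing the recurrence by $s$ and integrating gives, by induction,
$$\int\frac{q_k(s)}s\,d\mu(s)=\frac{(-\gamma)^k}{1-\gamma}.\tag{C.1}$$

In the next lemma, $\hat H$ is a deterministic symmetric matrix with $\|\hat H\|\le C_0$. We write $A\simeq A'$ if $\mathbb E|x^\top(A-A')y|^2\to0$ uniformly over unit vectors $x,y$ and over admissible $\Sigma,\hat H$.

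**Lemma C.1.** *For each fixed polynomial $Q$,*
$$\mathbb E\operatorname{tr}[\hat HQ(\hat S)]=\operatorname{tr}[\hat H]\int Q\,d\mu+o(1).\tag{C.2}$$
*For each fixed $k\ge1$,*
$$q_k(\hat S)\simeq E^k,\qquad\hat S\hat Hq_k(\hat S)\simeq\Sigma\hat HE^k+\gamma\operatorname{tr}[\hat H]\,\Sigma E^{k-1}.$$

*Proof.* When $\Sigma=I$, rotation invariance makes $\mathbb EQ(\hat S)$ a scalar matrix, and the scalar tends to $\int Q\,d\mu$. Passing to a general $\Sigma$ changes $Q(\hat S)$ by bounded rank. This proves (C.2).

Let $A$ be a fixed product of copies of $\hat S$ and $\hat H$. The gradient of $x^\top Ay$ with respect to the standardized features has norm at most $C(1+\|\hat S\|)^C/\sqrt n$. By the Gaussian Poincaré inequality, $x^\top Ay$ has variance $O(1/n)$, and hence so does $\operatorname{tr}A$. It remains to compute expectations in spectral norm.

Gaussian integration by parts in the first factor $\hat S=n^{-1}\sum_ix_ix_i^\top$ gives
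$$\mathbb E[\hat S\hat H\hat S^k]=\Sigma\,\mathbb E\Big[\hat H\hat S^k+\frac1n\sum_{i=0}^{k-1}\Big(\hat S^i\hat H\hat S^{k-i}+\operatorname{Tr}[\hat H\hat S^{i+1}]\,\hat S^{k-1-i}\Big)\Big].$$
The terms $n^{-1}\hat S^i\hat H\hat S^{k-i}$ are negligible. The normalized traces concentrate at the values in (C.2). By linearity,
$$\mathbb E[\hat S\hat HQ(\hat S)]=\Sigma\hat H\,\mathbb EQ(\hat S)+\gamma\operatorname{tr}[\hat H]\,\Sigma\,\mathbb E(\mathcal DQ)(\hat S)+o(1),\tag{C.3}$$
where
$$(\mathcal DQ)(s)=\int y\,\frac{Q(s)-Q(y)}{s-y}\,d\mu(y).$$

We have $\mathcal Dq_0=0$, $\mathcal Dq_1=1$, and $\mathcal D(sQ)=s\,\mathcal DQ+\int yQ(y)\,d\mu$. Also $\int yq_1\,d\mu=\gamma$, and $\int yq_k\,d\mu=0$ for $k\ge2$. The recurrence therefore gives $\mathcal Dq_k=q_{k-1}$ for all $k\ge1$.

Taking $\hat H=I$ in (C.3), we get
$$\mathbb Eq_{k+1}(\hat S)=(E-\gamma I)\,\mathbb Eq_k(\hat S)+\gamma E\,\mathbb Eq_{k-1}(\hat S)+o(1).$$
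Since $\mathbb Eq_1(\hat S)=E$, induction gives $\mathbb Eq_k(\hat S)=E^k+o(1)$. Substituting this into (C.3) proves the last claim. ∎

*Proof of Theorem 3.3.* Let $\theta=v/(v+\omega b)$. Note that $1-\theta$ is bounded away from zero. Let $\Omega$ be the event $\|\hat H\|\le C_0$, which depends only on the source features. For constants $k$ and $\epsilon$ to be chosen, define
$$Q=(-\gamma)^{-k}q_k,\qquad F=1_\Omega\,(I+\hat S\hat H)\,Q(\hat S),\qquad\hat\beta=\hat\beta^\theta-\epsilon F(\hat\beta^{\rm STL}-\hat\beta^{\rm src}).$$

Write $\hat\beta^{\rm STL}-\hat\beta^{\rm src}=\delta+\nu$, where $\delta$ is its mean over the noise. The vector $\delta$ does not depend on $X_t$. By (A.2), $\delta=(I+\hat H\hat S)h$ and $\nu=(I+\hat H\hat S)f$. Given the features,
$$\operatorname{Cov}(\nu,f)=\sigma^2S_t^{-1}=\operatorname{Cov}(\nu,e+f),$$
so $\operatorname{Cov}(\nu,e)=0$. Expanding the loss with (A.1) gives
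$$\begin{aligned}L_\omega(\hat\beta)-L_\omega(\hat\beta^\theta)={}&2\epsilon\Big(\omega\theta\,\mathbb E[h^\top\Sigma F\delta]-(1-\theta)\sigma^2\,\mathbb E\operatorname{Tr}[\Sigma FS_t^{-1}]\Big)\\&+\epsilon^2\,\mathbb E\big[\omega\|F\delta\|_\Sigma^2+\|F\nu\|_\Sigma^2\big].\end{aligned}\tag{C.4}$$
We estimate these terms uniformly over the class, applying Lemma C.1 conditionally on the source features.

**The variance term.** Replacing $\Sigma$ by $I$ in the trace costs $O(1/p)$ in expectation. On $\Omega$,
$$\operatorname{Tr}[FS_t^{-1}]=\frac pn\Big(\operatorname{tr}[Q(\hat S)\hat S^{-1}]+\operatorname{tr}[\hat HQ(\hat S)]\Big).$$
The function $Q(s)/s$ is a polynomial plus a multiple of $1/s$, and $\mathbb E\operatorname{tr}\hat S^{-1}\to1/(1-\gamma)$. By (C.1), (C.2) and $\int Q\,d\mu=0$,
$$\mathbb E\operatorname{Tr}[\Sigma FS_t^{-1}]\to\frac\gamma{1-\gamma}.\tag{C.5}$$

**The bias term.** The class constraint gives $\mathbb E\|h\|^2\le b/(1-\eta)$. With probability at least $1/2$, independently of the sources, $\|\hat S\|$ is bounded by a constant. On that event and $\Omega$, we have $\|\delta\|\le C\|h\|$. Therefore $\mathbb E[1_\Omega\|\delta\|^2]\le Cb$.

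On $\Omega$, the identity $h^\top(I+\hat S\hat H)=\delta^\top$ gives
$$h^\top\Sigma F\delta=\delta^\top Q(\hat S)\delta+h^\top EF\delta.$$
By Lemma C.1, the conditional mean of the first term is at most $((\eta/\gamma)^k+o(1))\|\delta\|^2$ in absolute value. The lemma also gives $F\simeq\bar F$ on $\Omega$, where
$$\bar F=(-\gamma)^{-k}\big(E^k+\Sigma\hat HE^k+\gamma\operatorname{tr}[\hat H]\,\Sigma E^{k-1}\big),\qquad\|E\bar F\|\le(1+2C_0)(\eta/\gamma)^k.$$
Since $E$ has bounded rank, the conditional $L^2$ norm of $E(F-\bar F)\delta$ is $o(1)\|\delta\|$. The Cauchy–Schwarz inequality yields
$$|\mathbb E[h^\top\Sigma F\delta]|\le Cb\,(\eta/\gamma)^k+o(1),\tag{C.6}$$
with $C$ independent of $k$.

**Choice of parameters.** Since $\eta<\gamma$, equations (C.5) and (C.6) let us fix $k$ so that the coefficient of $\epsilon$ in (C.4) is below a negative constant for large $p$. For this $k$, the coefficient of $\epsilon^2$ is bounded, by the Wishart moment bounds and the independence of $\delta$ and $\hat S$. A small fixed $\epsilon>0$ therefore improves on $\hat\beta^\theta$ by a constant on every instance of the class. ∎

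## D Proof of Theorem 3.4

Assume that $\Gamma=I$, and put $x=1-\eta$ and $\hat S=X^\top X/n$. Let $Y=[Y_1,\dots,Y_t]$, and let $\mathbf e_t$ be the last coordinate vector of $\mathbb R^t$. Define
$$y_0=Y\Pi\mathbf e_t,\qquad y=Y(I-\Pi)\mathbf e_t,\qquad\delta=[\beta_1,\dots,\beta_t](I-\Pi)\mathbf e_t.$$
Then $y=X\delta+\varepsilon$, with noise variance $\sigma_0^2$. The vector $y_0$ has mean $X(\beta_t-\delta)$ and independent noise of variance $\Pi_{tt}\sigma^2$. Here $P=\Pi\otimes I$, so $\hat\beta^{\rm MTL}$ is the least squares fit to $y_0$, and $\Delta_{\rm bias}=\|\delta\|_\Sigma^2$.

**Ridge equivalents.** For $\lambda>0$, put $R=(\hat S+\lambda I)^{-1}$, and let $w>0$ solve
$$\lambda=w\big(1-n^{-1}\operatorname{Tr}[\Sigma(\Sigma+wI)^{-1}]\big).\tag{D.1}$$
Put $d=n^{-1}\operatorname{Tr}[\Sigma^2(\Sigma+wI)^{-2}]$ and $D=d/(1-d)$.

We use the anisotropic Marchenko–Pastur law [18] and the ridge bias and variance formulas [19]. They state that the following quantities tend to zero in probability, uniformly over unit vectors $u_1,u_2$, covariances $xI\preceq\Sigma\preceq I$, and $\lambda$ in a compact subset of $(0,\infty)$:
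$$\begin{gathered}u_1^\top\big(\lambda R-w(\Sigma+wI)^{-1}\big)u_2,\qquad n^{-1}\operatorname{Tr}[\Sigma\hat SR^2]-D,\\u_1^\top\big(\lambda^2R\Sigma R-(1+D)w^2\Sigma(\Sigma+wI)^{-2}\big)u_1.\end{gathered}\tag{D.2}$$
All three are bounded, so they also converge in mean.

Consider the estimator $\tilde\beta=\hat\beta^{\rm MTL}+mRX^\top y/n$ for a scalar $m$. Its conditional bias is $-(1-m)\delta-m\lambda R\delta$. With $V=w(\Sigma+wI)^{-1}$, (D.2) gives
$$L_\omega(\tilde\beta)=\frac{\Pi_{tt}\sigma^2}{\rho-1}+\omega\,\delta^\top\Sigma\big[((1-m)I+mV)^2+m^2DV^2\big]\delta+m^2\sigma_0^2D+o(1).\tag{D.3}$$

**The scalar optimization.** Let $T(w)$ be the ratio in Theorem 3.4. For large $w$ it lies below its limit at infinity, so its minimum is attained. At a minimizer $w>0$, stationarity gives
$$\sigma_0^2(x+w)+\omega bw=Tx^2\rho(1+w).$$
Multiply by $x+w$ and subtract the identity $\sigma_0^2(x+w)^2+\omega bw^2=Tx^2[\rho(1+w)^2-1]$. The result is
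$$\omega bw=Tx\,[1-\rho\eta(1+w)].\tag{D.4}$$
If $\eta\ge1/\rho$, this is impossible, so $T=T(0)=\sigma_0^2/(\rho-1)$. If $\eta<1/\rho$, then $T'(0)/T(0)=2/x-2\rho/(\rho-1)<0$, so $T<T(0)$.

**Achievability.** If $\eta\ge1/\rho$, use $\hat\beta^\theta$. The derivation of (2.1) also applies to shared features, with $\Delta_{\rm var}\to\sigma_0^2/(\rho-1)$.

Otherwise, let $w>0$ be a minimizer. Put $\alpha=x/(x+w)$, and choose $m$ so that $m\alpha=\omega b/(\omega b+T)$. Equation (D.4) gives $\omega bw\le xT$, which is equivalent to $m\le1$.

The penalty $\lambda$ in (D.1) depends on $\Sigma$, so we estimate it from $X$. Let $\hat\lambda$ solve $\varphi(\hat\lambda)=1/w$, where
$$\varphi(\lambda)=n^{-1}\operatorname{Tr}(XX^\top/n+\lambda I_n)^{-1}=\lambda^{-1}\big(1-n^{-1}\operatorname{Tr}[\hat SR]\big).$$
Both penalties lie in $[w(1-1/\rho),w]$. On that interval, $\varphi'\le-(1-1/\rho)/w^2$. By (D.2), $\varphi(\lambda)\to1/w$, so $\hat\lambda-\lambda\to0$ in probability. The conditional bias and variance are uniformly Lipschitz in the penalty on this interval. Hence (D.3) also holds with $\hat\lambda$.

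Since $\Sigma\preceq I$, we have $D\le1/(\rho(1+w)^2-1)$. Since $\Sigma\succeq xI$, we have $V\preceq(1-\alpha)I$. As $0\le m\le1$, the second and third terms of (D.3) sum to at most
$$\omega b(1-m\alpha)^2+(m\alpha)^2T(w).\tag{D.5}$$
For our choice of $m$ and $w$, this equals $\omega bT/(\omega b+T)$, as required.

**The converse.** Fix $0<b'<b$ and $0<\eta'<\min(\eta,1/\rho)$, and put $x'=1-\eta'$. Apply Lemma 3.1(3) with $a_0=\eta'$ and $c=b'/\eta'$. With $B$ as in Appendix B, set
$$[\beta_1,\dots,\beta_t]=BW+\frac{u\,\mathbf e_t^\top(I-\Pi)}{1-\Pi_{tt}}.$$
Then $\delta=u$ and $\Delta_{\rm bias}=ca\to b'$. So the instance lies in the class, with a rank-one shift, on an event $A$ of probability tending to one. Given $X$, the labels split into three independent parts: $Y\Pi$, the vector $y$, and pure noise.

Choose
$$\lambda=\frac{z\sigma_0^2}{\omega c+\sigma_0^2},\qquad\chi=1+\frac{\sigma_0^2}{\omega c},\qquad\alpha=\frac{x'}{x'+w},\qquad m=\frac{x'}{\chi-\eta'\alpha},$$
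where $w$ is the limiting solution of (D.1) for $\Sigma=I$.

The estimator $\tilde\beta$ has $\tilde b=(mR\hat S-I)u$ and $\xi=e+mRX^\top\varepsilon/n$. Applying (D.2) conditionally on $u$ gives $u^\top R\hat Su/\|u\|^2\to\alpha$ in probability. Lemma 3.1(1) bounds the moments of $\|u\|$. Therefore, up to errors that vanish in $L^2$, we have $\Sigma\xi=\xi$ and
$$\Sigma\tilde b=mR\hat Su-(x'+\eta'm\alpha)u=-mR\big[(\chi-1)\hat S+\chi\lambda I\big]u.$$
Since $\omega(\chi-1)=\sigma_0^2/c$ and $\omega\chi\lambda=z\sigma_0^2/c$, the first condition of (B.1) holds with
$$\psi=e+\frac{m\sigma_0^2}{n}R\left[\frac{X^\top(y-Xu)}{\sigma_0^2}-\frac{n(\hat S+zI)u}{c}\right].$$

By Lemma 3.1(1), the bracket is the gradient of the Gaussian log posterior density of $u$. Its posterior mean is zero, and its posterior covariance is $n\hat S/\sigma_0^2+n(\hat S+zI)/c$. So the second term of $\psi$ has posterior mean zero and a posterior covariance of norm $O(1/n)$. The term $e$ is handled by taking $\Lambda$ large, as in Step III of Appendix B. Thus Lemma B.1 applies.

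On $A$, the vector $\delta$ is an eigenvector of $\Sigma$ whose eigenvalue tends to $x'$, and $D\to1/(\rho(1+w)^2-1)$. So the second and third terms of (D.3) converge to (D.5), with $(b',\eta')$ in place of $(b,\eta)$. Minimizing that expression over $m$ and $w$ can only decrease it. Writing $T_*$ for the value of $T$ at $(b',\eta')$, we obtain
$$\liminf_{p\to\infty}\ \inf_{\hat\beta}\ \sup L_\omega(\hat\beta)\ge\frac{\Pi_{tt}\sigma^2}{\rho-1}+\frac{\omega b'T_*}{\omega b'+T_*}.$$

Finally, let $b'\uparrow b$ and $\eta'\uparrow\min(\eta,1/\rho)$. Small changes of $(b,\eta)$ change $T(w)$ by a factor close to one, uniformly in $w$, so $T$ is continuous. It is also constant for $\eta\ge1/\rho$. Hence $T_*\to T$, which completes the proof. ∎
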